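# The Power-Law Exponent Sets the Noise Floor of Kernel Interpolation on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A power-law spectrum with exponent $\alpha$ is believed to regularize learning so that interpolating label noise of variance $\sigma^2$ costs a prediction error of $\sigma^2(\alpha-1)$. This belief rests on a deterministic equivalent that treats the features as Gaussian. The features of an actual kernel are far from Gaussian, and existing proofs for them concern sample sizes polynomial in the input dimension. We remove this restriction for uniform inputs on the sphere $S^d$ and rotation-invariant kernels whose eigenvalues are nonincreasing along even and along odd degrees. Under a power-law-type regularity condition, the exact noise risk with $n$ samples differs from its deterministic equivalent by $O(n^{-c}+e^{-cd})$, with no relation imposed between $n$ and $d$. For asymptotically power-law eigenvalues with any exponent $\alpha>1$, and for $d$ large, the noise risk of the interpolant is $\sigma^2(\alpha-1+O(e^{-cd}))$ for all large $n$. For the Laplace kernel and ReLU neural tangent kernels, this noise floor is $\sigma^2(1/d+O(e^{-cd}))$, which proves a prediction of Mallinar et al. (2022) with its leading constant. The exponential factor comes from the sharp Sobolev inequality on the sphere.

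## 1 Introduction

A central aim of learning theory is to read the generalization of a model from the spectrum of its features. The standard tool is the deterministic equivalent (DE) of ridge regression, a formula for the risk in terms of the covariance eigenvalues. Anonymous (2027) uses it to show that a spectrum decaying as $k^{-\alpha}$ acts as an implicit regularizer. The exponent fixes a floor $\sigma^2(\alpha-1)$ for the noise risk, the part of the error caused by label noise, and an explicit criterion decides whether a double-descent peak rises above this floor. Those theorems concern the DE itself. Their relevance to learning depends on whether non-Gaussian features obey it.

The question is sharpest for the kernels of wide neural networks. On $S^d$, the ReLU neural tangent kernel (NTK) and the Laplace kernel have $\alpha=1+1/d$, so the DE predicts a floor of $\sigma^2/d$ (Mallinar et al., 2022). The floor is reached as $n\to\infty$ at fixed $d$, which is where the known justifications of the DE fail. In this limit the features are spatially localized, the sample contains nearly coincident points, and it leaves holes much larger than the typical spacing. The prediction can even be wrong. On the circle, the kernel with eigenvalues $(1+\ell^2)^{-1}$ has $\alpha=2$, but its interpolant is asymptotically piecewise linear and has noise risk $2\sigma^2/3$.

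We show that, on the sphere, this discrepancy is exponentially small in the dimension. All results assume uniform inputs and a rotation-invariant kernel whose eigenvalues are nonincreasing along each parity of the degree. Our contributions are the following.

- **The DE of the noise risk at every sample size.** Under a regularity condition on the spectrum, the error of the DE is $O(n^{-c}+e^{-cd})$, with constants independent of $n$ and $d$ (Section 4, Theorem 1). The continuum noise curve of Anonymous (2027) therefore describes spherical-harmonic features up to $O(e^{-cd})$ (Corollary 1).
- **The noise floor for every exponent.** For asymptotically power-law eigenvalues with $\alpha>1$, large $d$, and no ridge penalty, the noise risk is eventually within $O(e^{-cd})$ of $\sigma^2(\alpha-1)$ (Section 5, Theorem 2).
- **Laplace and ReLU neural tangent kernels.** For these kernels and $d\ge8$, the bound of Theorem 1 holds for all $n\ge4$ and all ridge penalties, including zero. For large $d$, the noise floor is $\sigma^2/d$ up to an exponentially small error (Section 6, Theorem 3).

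## 2 Related work

**Deterministic equivalents.** The DE is proved for features with independent coordinates or convex concentration (Hastie et al., 2022; Cheng & Montanari, 2024), and the latter work obtains the floor $\sigma^2(\alpha-1)$ in that model. For kernels on the sphere, the risk is known when $n$ is polynomial in $d$ (Ghorbani et al., 2021; Xiao et al., 2022). Rizzi et al. (2026) study anisotropic inputs in high dimension. The closest result is that of Misiakiewicz & Saeed (2024), who prove a non-asymptotic DE on the sphere that also covers the bias. Their bound carries logarithmic factors in $n$, and their proof needs the high-degree Gram matrix to be close to a multiple of the identity in operator norm. It does not reach $n\to\infty$ at fixed $d$.

**Interpolation in fixed dimension.** Rakhlin & Zhai (2019), Buchholz (2022), and Haas et al. (2023) prove that Laplace, Sobolev, and NTK interpolation are inconsistent. Barzilai & Shamir (2024) give upper bounds that grow with $n$. These results do not identify the floor. Its value was predicted by Mallinar et al. (2022) under a Gaussian ansatz.

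**Origins of the method.** Sollich & Halees (2002) derive approximate learning curves by replacing a posterior variance by its mean. We justify such a replacement inside the usual leave-one-out argument (Couillet & Liao, 2022). Two earlier results point to the role of dimension. The spectral moments of multidimensional Fourier sampling matrices approach those of the Marchenko–Pastur law as the dimension grows (Nordio et al., 2008), and asymptotic Nikolskii constants on the sphere decay exponentially in the dimension (Dai et al., 2021). Our analytic input is the inequality of Lieb (1983) and Beckner (1993).

## 3 Model and deterministic equivalent

Let $x_1,\dots,x_n$ be independent and uniform on $S^d\subset\mathbb R^{d+1}$. The labels $y_i$ equal $f^*(x_i)$ plus independent centered noise of variance $\sigma^2$. Norms $\|f\|_q$ of functions refer to the uniform probability measure. Let $Y_{\ell1},\dots,Y_{\ell N_\ell}$ be orthonormal spherical harmonics of degree $\ell$, and let

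$$k(x,y)=\sum_{\ell\ge0}\mu_\ell\sum_{m=1}^{N_\ell}Y_{\ell m}(x)Y_{\ell m}(y),\qquad \mu_\ell\ge0,\qquad\sum_\ell N_\ell\mu_\ell<\infty .$$

We write $\Sigma$ for its integral operator and $f_\ell$ for the degree-$\ell$ part of $f$. The reproducing kernel Hilbert space $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum_\ell\|f_\ell\|_2^2/\mu_\ell$. Throughout, we assume

$$\mu_{\ell+2}\le\mu_\ell\quad\text{for all }\ell. \tag{1}$$

Hence at least $D_\ell:=N_\ell+N_{\ell-2}+\dots=\binom{\ell+d}{d}$ eigenvalues of $\Sigma$ are as large as $\mu_\ell$. Eq. (1) holds for every kernel $\sum_jb_j(x\cdot y)^j$ with $b_j\ge0$. Indeed, $(x\cdot y)^j$ has nonzero eigenvalues exactly at $\ell=j,j-2,\dots$, and there $\mu_{\ell+2}/\mu_\ell=(j-\ell)/(j+\ell+d+1)$ (Azevedo & Menegatto, 2014).

Let $G=(k(x_i,x_j))_{i,j}$ and $k_x=(k(x,x_i))_i$. The ridge estimator with penalty $\lambda\ge0$ is $\hat f=\sum_iy_iw_i$, where $w_i(x)=[(G+\lambda I)^{-1}k_x]_i$. When $\lambda=0$, we assume that $\Sigma$ has infinite rank. Then $G$ is almost surely invertible, because the harmonics are analytic and linearly independent. The noise risk and the predictive variance are

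$$\mathcal V_{\rm exact}(n)=\sigma^2\,\mathbb E\sum_{i=1}^n\|w_i\|_2^2,\qquad s_n(x)=\lambda+k(x,x)-k_x^\top(G+\lambda I)^{-1}k_x .$$

The mean $\mathbb Es_n$, over the sample and a fresh $x$, is the Bayes test error when $f^*$ is a Gaussian process with covariance $k$ and the noise is Gaussian with variance $\lambda$. We will use the standard formula

$$s_n(x)=\min_{w\in\mathbb R^n}\Big\{k(x,x)-2w^\top k_x+w^\top Gw+\lambda(1+|w|^2)\Big\}. \tag{2}$$

It shows that $s_n(x)$ decreases when a sample is added or an eigenvalue is lowered. For $\lambda=0$, it also gives $|f(x)-\sum_iw_i(x)f(x_i)|^2\le s_n(x)\|f\|_{\mathcal H}^2$.

To define the DE, put

$$C_\eta=\Sigma(\Sigma+\eta)^{-1},\qquad \mathrm{df}_j(\eta)=\operatorname{Tr}C_\eta^j,\qquad \nu(\eta)=\mathrm{df}_1(\eta)+\lambda/\eta .$$

The effective ridge $\kappa$ and the DE of the noise risk are given by

$$\nu(\kappa)=n,\qquad \mathcal V(n)=\frac{\sigma^2\,\mathrm{df}_2(\kappa)}{n-\mathrm{df}_2(\kappa)} . \tag{3}$$

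The DE of $\mathbb Es_n$ is $n\kappa$. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 4 The noise curve at every sample size

The number $\nu(\eta)$ is the sample size at which the effective ridge equals $\eta$. For a power-law spectrum without ridge, it is asymptotically proportional to $\eta^{-1/\alpha}$. Our regularity condition asks only for one-sided bounds of this form.

**Theorem 1 (DE uniformly in the sample size).** *Let $A\ge1$, $a>0$, and $1/2<b<1$. There are $K,c>0$, depending only on $A,a,b$, with the following property. Let $d\ge1$, $n\ge4$, and $\lambda\ge0$. Assume Eq. (1) and*

$$\nu(L\kappa)\le AL^{-a}n,\qquad \nu(\kappa/L)\ge A^{-1}L^{b}n\qquad\text{for all }L\ge1. \tag{4}$$

*Then*

$$\frac{|\mathcal V_{\rm exact}(n)-\mathcal V(n)|}{\sigma^2}+\Big|\frac{\mathbb Es_n}{n\kappa}-1\Big|\le K\big(n^{-c}+e^{-cd}\big). \tag{5}$$

Eq. (4) can be checked from the DE alone, because $-\mathrm d\log\nu/\mathrm d\log\eta=1/(1+\mathcal V/\sigma^2)$. Its first half holds if the DE noise curve is bounded at real sample sizes below $n$. Its second half holds if the curve stays below a fixed fraction of $\sigma^2$ above $n$, or if $\lambda\ge n\kappa/A$.

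The proof (Appendices A and B) reduces the problem to one number,

$$\varepsilon:=\frac1n\sup_{0\ne f\in\mathcal H}\frac{\|f\|_4^4}{(\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2)^2}. \tag{6}$$

It measures whether a function learnable from $n$ samples can concentrate on a set of probability $1/n$. By Cauchy–Schwarz, $\|f\|_\infty^2\le\mathrm{df}_1(\kappa)(\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2)$, so $\varepsilon\le1$ always. When $\varepsilon$ is small, the predictive variance at a typical point depends weakly on each sample and therefore concentrates. Hypercontractivity makes $\varepsilon$ small at low degrees, but its constant $9^\ell$ is useless for $\ell\gg d$. The sharp Sobolev inequality gives $\varepsilon\le n^{-1/2}+Ke^{-d/50}$ for every $n$.

Theorem 1 transfers the continuum noise curve of Anonymous (2027) to non-Gaussian features. For $\alpha\ge0$, a rescaled ridge $r>0$, and a sample ratio $u>0$, this curve is defined by

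$$u=J_1(\tau)+\frac r\tau,\qquad \mathcal V_\infty(u)=\frac{\sigma^2J_2(\tau)}{u-J_2(\tau)},\qquad J_j(\tau)=\int_0^1\frac{\mathrm dt}{(1+\tau t^\alpha)^j}.$$

**Corollary 1 (The noise peak).** *Let $P_\ell=N_0+\dots+N_\ell$. Take $\mu_\ell=P_\ell^{-\alpha}$ for $\ell\le\ell_*$ and $\mu_\ell=0$ otherwise. Put $P=P_{\ell_*}$, $\lambda=rP^{1-\alpha}$, and $n=\lfloor uP\rfloor$. Then, with $K,c$ depending only on $\alpha,r,u$,*

$$\limsup_{\ell_*\to\infty}|\mathcal V_{\rm exact}(n)-\mathcal V_\infty(u)|\le K\sigma^2e^{-cd}.$$

Anonymous (2027, Theorem 2) shows that $\mathcal V_\infty$ has an interior maximum exactly when $(\alpha-1)r<1$, and is decreasing otherwise. In the first case, the exact noise curve therefore has an interior peak once $d$, and then $\ell_*$, is large. In the second, it is pointwise within $O(e^{-cd})$ of a decreasing curve.

## 5 The noise floor of interpolation

We say that the kernel has a *power-law spectrum with exponent $\alpha>1$* if $\ell^{\alpha d}\mu_\ell$ converges along even $\ell$ and along odd $\ell$, to finite limits that are not both zero. Since $D_\ell\sim\ell^d/d!$, the $j$-th largest eigenvalue of $\Sigma$ is then asymptotic to a constant times $j^{-\alpha}$.

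**Theorem 2 (Noise floor).** *For every $\alpha_0>1$ there are $d_0,K,c>0$ with the following property. Let $d\ge d_0$ and $\lambda=0$. If the kernel satisfies Eq. (1) and has a power-law spectrum with exponent $\alpha\in(1,\alpha_0]$, then*

$$\limsup_{n\to\infty}\Big|\frac{\mathcal V_{\rm exact}(n)}{\sigma^2}-(\alpha-1)\Big|\le Ke^{-cd}.$$

*For every $f^*\in\mathcal H$, the same holds with $\mathbb E\|\hat f-f^*\|_2^2$ in place of $\mathcal V_{\rm exact}(n)$.*

For exponents bounded below two, this follows from Theorem 1. Larger exponents violate the second half of Eq. (4), and the difficulty is real. A training input that is almost determined by the others amplifies its label noise enormously, and as $n\to\infty$ such inputs are always present. Appendix C shows that they are rarer than any exponential in $d$, while the moments of their amplification are at most exponential in $d$.

## 6 Laplace and neural tangent kernels

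**Theorem 3.** *Let $k(x,y)=h(x\cdot y)$, where $h(t)=\sum_jb_jt^j$ has $b_j\ge0$ and does not depend on $d$. Suppose that, for some $\beta\in(0,1)$, the ratio $(h(1)-h(t))/(1-t)^\beta$ is bounded above and away from zero on $[-1,1)$. Then Eq. (5) holds for all $d\ge8$, $n\ge4$, and $\lambda\ge0$, with constants depending only on $h$.*

*This applies to the Laplace kernel $e^{-\gamma|x-y|}$ and to the NTK of a fully connected ReLU network without biases, of any fixed depth. For these kernels, with $\lambda=0$ and $d\ge d_0$,*

$$\limsup_{n\to\infty}\Big|\mathcal V_{\rm exact}(n)-\frac{\sigma^2}d\Big|\le K\sigma^2e^{-cd}, \tag{7}$$

*where $d_0,K,c$ are absolute constants.*

The proof is in Appendix D. One formula thus describes the noise curve of these kernels from the peaks at $n\asymp d^\ell$, through sample sizes exponential in $d$, to the final floor.

## 7 Discussion

On high-dimensional spheres, the regularization that the DE attributes to a power-law spectrum is a property of the actual estimator. The usual route to the DE asks that all quadratic forms of the features concentrate. That is false at degrees $\ell\gg d$, where a quadratic form can approximate the indicator of a hemisphere. Our proof needs only two quadratic forms, both built from the sample. Symmetry makes their means constant over the sphere, and Eq. (6) controls their fluctuations.

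**Limitations.** The inputs are uniform, and the proof uses this symmetry. We treat expected risks, and we do not prove a DE for the bias of an arbitrary target. The noise bound in Eq. (5) is additive, so at polynomial sample sizes it does not replace the multiplicative bounds of Misiakiewicz & Saeed (2024). Eq. (4) excludes peaks of unbounded height. The constants are not optimized and give no numerical guarantee at a particular $d$. Theorem 2 confines all limit points of the noise risk to a short interval, but does not assert that a limit exists.

## A From the fourth moment to the deterministic equivalent

**Proposition A.1.** *Let $n\ge4$. Assume the first half of Eq. (4), and assume $\mathbb E(n\kappa/s_{n-1})^p\le A'$ for some $p>1$. Then the left side of Eq. (5) is at most $K(\varepsilon+1/n)^c$, where $K,c$ depend only on $A,a,p,A'$.*

We identify a function with its sequence of harmonic coefficients and write $z(x)=(Y_{\ell m}(x))_{\ell,m}$, so that $f(x)=f^\top z(x)$ and $\mathbb Ezz^\top=I$. The sequence $z(x)$ is not square summable, but it is always multiplied by an operator containing the factor $\Sigma^{1/2}$. By the addition theorem, $z(x)^\top C_\eta^jz(x)=\mathrm{df}_j(\eta)$ for every $x$.

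Let $T_m$ be the operator with kernel $k(x,y)-k_x^\top(G+\lambda I)^{-1}k_y$, formed from the first $m$ samples. It satisfies $0\preceq T_m\preceq\Sigma$, increases with $\lambda$, and gives $s_m(x)=\lambda+z(x)^\top T_mz(x)$. Write

$$T=T_{n-1},\quad z=z(x_n),\quad s=s_{n-1}(x_n),\quad g=\frac{Tz}{\sqrt s},\quad \zeta=\frac{n\kappa}s,\quad\omega=\frac{\|g\|_2^2}\kappa .$$

The Schur complement formula gives $T_n=T-gg^\top$ and $w_n=Tz/s$. Since $gg^\top\preceq\Sigma$, we have $\|g\|_{\mathcal H}\le1$. Moreover,

$$|Tz|^2=n\kappa^2\frac\omega\zeta,\qquad \frac{\mathcal V_{\rm exact}}{\sigma^2}=\mathbb E[\zeta\omega],\qquad \mathbb E\operatorname{Tr}T^2=n\kappa^2\,\mathbb E[\omega/\zeta]. \tag{8}$$

Put $C=C_\kappa$ and $v=\mathrm{df}_2(\kappa)/n$. For numbers, $X\approx X'$ means $|X-X'|\le K(\varepsilon+1/n)^c$.

**Step 1: moments of the posterior covariance.** We claim that, for $n/2\le m\le n$ and $j\ge1$,

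$$\mathbb E\operatorname{Tr}T_m^j\le K_j\,n\kappa^j. \tag{9}$$

We count large eigenvalues, since holes in the sample prevent a bound of order $\kappa$ on the operator norm.

Let $\eta=L\kappa$ with $L\ge2$, so that $\lambda\le n\kappa\le m\eta$. Let $\psi_i=C_\eta^{1/2}z(x_i)$ and $W=m^{-1}\sum_{i\le m}(C_\eta-\psi_i\psi_i^\top)$. Raising the ridge penalty to $m\eta$ gives

$$T_m\preceq\eta\,C_\eta^{1/2}(I-W)^{-1}C_\eta^{1/2}.$$

Hence the number $Q(L)$ of eigenvalues of $T_m$ above $2\eta$ is at most the number of eigenvalues of $W$ above $1/2$.

Put $F=2AL^{-a}n\ge2\,\mathrm{df}_1(\eta)$. If $F<1$, then $\|\Sigma\|<\eta$ and $Q(L)=0$. Otherwise take $\theta=m/(4F)\le m$.

For independent centered symmetric matrices $W_i\preceq I/m$ and $0<\theta\le m$, Tropp (2012, Lemmas 3.4 and 6.7) gives $\mathbb E\operatorname{Tr}e^{\theta\sum W_i}\le\operatorname{Tr}e^{\theta^2\sum\mathbb EW_i^2}$. In our case $\sum\mathbb EW_i^2\preceq FC_\eta/m$, because $|\psi_i|^2=\mathrm{df}_1(\eta)$. Subtracting the identity, as in Minsker (2017), we obtain

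$$\mathbb E\operatorname{Tr}(e^{\theta W}-I-\theta W)\le\operatorname{Tr}(e^{\theta C_\eta/4}-I)\le ne^{\theta/4}.$$

We apply this to compressions of $W$ to finitely many degrees, whose eigenvalue counts increase to that of $W$.

For $\theta\ge4$, each eigenvalue above $1/2$ contributes at least $e^{\theta/2}/2$ to the left side, and all contributions are nonnegative. Since $\theta\ge L^a/(16A)$, we get $\mathbb EQ(L)\le2ne^{-cL^a}$ for $L\ge L_0(A,a)$. Summing over dyadic $L$ bounds the contribution to Eq. (9) of eigenvalues above $t=2L_0\kappa$. The remaining eigenvalues contribute at most $t^{j-1}\operatorname{Tr}\min(\Sigma,t)\le2t^jn$. This proves Eq. (9).

**Step 2: moments of one update.** Jensen's inequality gives $(z^\top T^2z)^j\le(z^\top Tz)^{j-1}z^\top T^{j+1}z$. Since $z^\top Tz\le s$, it follows that $s\|g\|_2^{2j}\le z^\top T^{j+1}z$. Eq. (9) then yields $\mathbb E[\omega^j/\zeta]\le K_j$, and so

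$$\mathbb E\omega^j\le\big(\mathbb E[\omega^{2j}/\zeta]\;\mathbb E\zeta\big)^{1/2}\le K_j. \tag{10}$$

The same bound holds for the update from $n-2$ to $n-1$ samples, because $s_{n-2}\ge s_{n-1}$. By Hölder's inequality, $\zeta\omega(1+\sqrt\omega)$ has a bounded moment of order $p_1=(1+p)/2$.

**Step 3: concentration.** Let $B\in\{I,C\}$. By rotation invariance, the law of $z(x)^\top BTz(x)$ is the same for every fixed $x$. Deleting one sample changes this quantity by $(B\tilde g)(x)\tilde g(x)$, where $\tilde g$ is the corresponding update. The operator $B$ contracts both norms in the denominator of Eq. (6). The Efron–Stein inequality, averaged over $x$, therefore gives

$$\operatorname{Var}(z^\top BTz)\le n\,\mathbb E\big[\|B\tilde g\|_4^2\|\tilde g\|_4^2\big]\le n^2\varepsilon\,\mathbb E(\|\tilde g\|_2^2+\kappa)^2\le K\varepsilon(n\kappa)^2. \tag{11}$$

**Step 4: the means.** The fixed point is stable. Comparing terms in

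$$\nu(\kappa)-\nu(\eta)=(\eta-\kappa)\Big[\frac\lambda{\kappa\eta}+\sum_\ell\frac{N_\ell\mu_\ell}{(\mu_\ell+\kappa)(\mu_\ell+\eta)}\Big]$$

with their values at $\eta=\kappa$ gives

$$\frac{(1-v)|\eta-\kappa|}{\max(\eta,\kappa)}\le\Big|1-\frac{\nu(\eta)}n\Big|\le\frac{(1-v)|\eta-\kappa|}{\min(\eta,\kappa)}. \tag{12}$$

At $\eta=(2A)^{1/a}\kappa$ the middle term is at least $1/2$. Hence $1-v\ge c$.

By definition, $T_n=\Sigma-\sum_i\Sigma z(x_i)w_i^\top$. Multiplying by $I-C_\eta$ gives, for every $\eta>0$,

$$(I-C_\eta)T_n=\eta C_\eta-\eta\sum_{i=1}^nC_\eta z(x_i)w_i^\top. \tag{13}$$

Multiply by $B\in\{I,C\}$ and take the expected trace. Using exchangeability, $T_n=T-gg^\top$, and $\mathbb E[z^\top TBC_\eta z]=\mathbb E\operatorname{Tr}(BC_\eta T)$, we find

$$\mathbb E\operatorname{Tr}(BT)-\eta\operatorname{Tr}(BC_\eta)=\mathbb E[g^\top B(I-C_\eta)g]-\mathbb E\Big[\Big(\frac{n\eta}s-1\Big)z^\top TBC_\eta z\Big].$$

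If $\eta\ge c\kappa$, then $|BC_\eta z|\le K\sqrt n$. Also $n\eta/s-1=\zeta(\eta/\kappa-1/\zeta)$. Eq. (8), Cauchy–Schwarz, and $\mathbb E[\zeta\omega]\le K$ now give

$$\frac{|\mathbb E\operatorname{Tr}(BT)-\eta\operatorname{Tr}(BC_\eta)|}{n\kappa}\le\frac Kn+K\Big(\mathbb E\Big|\frac1\zeta-\frac\eta\kappa\Big|^2\Big)^{1/2}. \tag{14}$$

First take $B=I$ and $\eta=\mathbb Es/n$. Then $\eta/\kappa=\mathbb E[1/\zeta]$ lies in $[c,K]$, by Jensen's inequality and Eq. (9). The right side of Eq. (14) is $\approx0$ by Eq. (11), and the numerator on the left is $\eta|n-\nu(\eta)|$. Eq. (12) yields $\eta/\kappa\approx1$. As $\mathbb Es_n=\mathbb Es-\kappa\,\mathbb E\omega$, this proves the claim about $\mathbb Es_n$.

Next take $B=C$ and $\eta=\kappa$, and write $\chi=z^\top CTz/(n\kappa)$. Eq. (14) gives $\mathbb E\chi\approx v$. Together with Eq. (11), we have shown

$$\mathbb E|1/\zeta-1|^2\approx0,\qquad\mathbb E|\chi-v|^2\approx0. \tag{15}$$

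**Step 5: the noise risk.** We first deduce

$$\mathbb E\big[\omega|1/\zeta-1|\big]\approx0,\qquad\mathbb E\big[\omega|\zeta-1|\big]\approx0,\qquad\mathbb E\big[\zeta\omega|\chi-v|\big]\approx0. \tag{16}$$

The first relation follows from Eqs. (10) and (15) by Cauchy–Schwarz. So do the other two on the event $\{\zeta\le2\}$. The complementary event has probability $\approx0$ by Eq. (15). On it, both integrands are at most $\zeta\omega(1+\sqrt\omega)$, since $|\chi|\le\sqrt{\omega/\zeta}$. Hölder's inequality with exponent $p_1$ completes the proof of Eq. (16).

Now multiply Eq. (13), at $\eta=\kappa$, by $T_n$ and take the expected trace. Since

$$n\kappa\,w_n^\top T_nCz=\zeta\,z^\top T^2Cz-n\kappa^2\zeta\omega\chi,$$

we obtain

$$\mathbb E\operatorname{Tr}[(I-C)T_n^2]=\kappa\,\mathbb E\operatorname{Tr}(CT_n)-\mathbb E[\zeta z^\top T^2Cz]+n\kappa^2\,\mathbb E[\zeta\omega\chi]. \tag{17}$$

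The trace norm of $T^2-T_n^2$ is at most $2\|T\|\kappa\omega$, and $\mathbb E\|T\|^2\le Kn\kappa^2$ by Eq. (9). Replacing $T_n$ by $T$ in Eq. (17) thus costs at most $K\sqrt n\,\kappa^2$. Furthermore, $\mathbb E|TCz|^2\le\mathbb E\operatorname{Tr}T^2\le Kn\kappa^2$, so

$$\frac{|\mathbb E[(\zeta-1)z^\top T^2Cz]|}{n\kappa^2}\le K\Big(\mathbb E\Big[\omega\frac{(\zeta-1)^2}\zeta\Big]\Big)^{1/2}\approx0.$$

The last step uses $(\zeta-1)^2/\zeta=(\zeta-1)+(1/\zeta-1)$ and Eq. (16).

After these replacements, the term $\mathbb E\operatorname{Tr}(CT^2)$ cancels from Eq. (17). Dividing by $n\kappa^2$ leaves

$$\mathbb E[\omega/\zeta]\approx\mathbb E\chi+\mathbb E[\zeta\omega\chi].$$

By Eq. (16), this says $\mathbb E[\zeta\omega]\approx v+v\,\mathbb E[\zeta\omega]$. Since $1-v\ge c$, we conclude that $\mathbb E[\zeta\omega]\approx v/(1-v)=\mathcal V/\sigma^2$. ∎

## B Proofs of Theorem 1 and Corollary 1

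**The fourth moment.** The sharp Sobolev inequality on $S^d$ (Lieb, 1983; Beckner, 1993) states that, for $2<q<\infty$,

$$\|f\|_q^2\le\sum_\ell\gamma_\ell(q)\|f_\ell\|_2^2,\qquad\gamma_\ell(q)=\prod_{j=0}^{\ell-1}\frac{j+d-d/q}{j+d/q}. \tag{18}$$

Write $\gamma_\ell=\gamma_\ell(4)$ and $t_\ell=\mu_\ell/(\mu_\ell+\kappa)$. We have $\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2=\sum_\ell\|f_\ell\|_2^2/t_\ell$, and Eq. (1) gives $D_\ell t_\ell^2\le\mathrm{df}_2(\kappa)\le n$. Therefore

$$\varepsilon\le\sup_\ell\frac{\gamma_\ell^2t_\ell^2}n\le\sup_\ell\frac{\gamma_\ell^2}{\max(n,D_\ell)}.$$

Let $d\ge100$ and $\ell_0=\lfloor d/100\rfloor$. For $\ell\le\ell_0$, we have $\gamma_\ell^2\le9^\ell$ and $D_\ell\ge100^\ell$. Hence $\gamma_\ell^2\le D_\ell^{1/2}$, and these degrees contribute at most $n^{-1/2}$.

For larger degrees, we use the identity

$$(\ell+d)(\ell+d/4)^2-\ell(\ell+3d/4)^2=d^3/16 .$$

It gives $\gamma_{\ell+1}^2/\gamma_\ell^2\le(\ell+d)/\ell$. Since $D_{\ell+1}/D_\ell=(\ell+d+1)/(\ell+1)$, the sequence $\frac{\ell+d}{\ell}\,\gamma_\ell^2/D_\ell$ is nonincreasing. Thus $\gamma_\ell^2/D_\ell\le201\cdot10^{-\ell_0}$ for all $\ell\ge\ell_0$. Using $\varepsilon\le1$ for $d<100$, we obtain in every dimension

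$$\varepsilon\le n^{-1/2}+Ke^{-d/50}. \tag{19}$$

**The negative moment.** Let $\eta=\kappa/L$. By Eq. (2), replacing $\Sigma$ by $\eta C_\eta\preceq\Sigma$ can only lower $s_{n-1}(x)$. The new feature vector $\phi(x)=(\eta C_\eta)^{1/2}z(x)$ has squared norm $\eta\,\mathrm{df}_1(\eta)$. With $\Pi$ the projection onto the span of the new training features,

$$s_{n-1}(x)\ge\eta\nu(\eta)-|\Pi\phi(x)|^2,\qquad\mathbb E|\Pi\phi(x)|^2=\eta\,\mathbb E\operatorname{Tr}(\Pi C_\eta)\le n\eta .$$

Markov's inequality gives $\mathbb P(s_{n-1}<\eta\nu(\eta)/2)\le2n/\nu(\eta)$. By the second half of Eq. (4),

$$\mathbb P\big(\zeta>2AL^{1-b}\big)\le2AL^{-b}\qquad(L\ge1).$$

So $\zeta$ has bounded moments of every order below $b/(1-b)$, which exceeds one. Proposition A.1 and Eq. (19) prove Theorem 1. ∎

**Proof of Corollary 1.** The $j$-th largest eigenvalue is at most $j^{-\alpha}$. For $j\le P$, its ratio to $j^{-\alpha}$ tends to one as $j\to\infty$, because $P_{\ell+1}/P_\ell\to1$. Hence $\mathrm{df}_i(\tau P^{-\alpha})/P\to J_i(\tau)$ for $i=1,2$. By monotonicity, $\kappa P^\alpha$ converges to the solution $\tau$ of the continuum equation, and $\mathcal V(n)\to\mathcal V_\infty(u)$.

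With $a=1/(1+2\alpha)$, we have for every $t>0$

$$\nu(tP^{-\alpha})/P\le J_1(t)+r/t\le2t^{-a}+r/t .$$

This gives the first half of Eq. (4) for large $\ell_*$. The second half holds because $\lambda/(n\kappa)\to r/(u\tau)>0$. The constants do not depend on $d$, so Theorem 1 applies. ∎

## C Proof of Theorem 2

Constants in this appendix depend only on $\alpha_0$ unless stated otherwise. The meaning of "large $n$" may depend on $d$ and on the kernel.

**The DE.** Call a parity *dominant* if its limit of $\ell^{\alpha d}\mu_\ell$ is maximal, and fix one such parity. Rescaling the kernel does not change the interpolant, so we may assume $\mu_\ell\sim D_\ell^{-\alpha}$ along it. The number of eigenvalues above $\eta$ is then asymptotic to $c_*\eta^{-1/\alpha}$, with $c_*\in[1,2]$. Consequently, as $\eta\to0$,

$$\mathrm{df}_j(\eta)\sim c_*I_j\,\eta^{-1/\alpha},\qquad I_j=\int_0^\infty(1+t^\alpha)^{-j}\,\mathrm dt .$$

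Integration by parts gives $I_2/I_1=1-1/\alpha$, so $\mathcal V(n)\to\sigma^2(\alpha-1)$.

Choose $\eta_0$ such that the asymptotic formula for $\nu=\mathrm{df}_1$ holds within a factor of two on $(0,\eta_0]$. For large $n$, we get $\nu(\kappa/L)\ge L^{1/\alpha}n/4$, and also $\nu(L\kappa)\le4L^{-1/\alpha}n$ when $L\kappa\le\eta_0$. When $L\kappa>\eta_0$, the bound $\nu(\eta)\le\operatorname{Tr}\Sigma/\eta$ gives the latter inequality with a kernel-dependent constant. Since then $L>\eta_0/\kappa\to\infty$, this constant is absorbed by lowering the exponent.

The first half of Eq. (4) thus holds for large $n$, with $A=4$ and $a=1/(2\alpha_0)$. By Eq. (9), the bias for $f^*\in\mathcal H$ is at most $\|f^*\|_{\mathcal H}^2\,\mathbb Es_n\le K\|f^*\|_{\mathcal H}^2\,n\kappa\to0$. It remains to treat the noise risk.

If $\alpha\le3/2$, the second half of Eq. (4) holds with $b=2/3$, and Theorem 1 finishes the proof. From now on, let $3/2\le\alpha\le\alpha_0$. Then $I_1\le3$, so $n\kappa\le7^\alpha n^{1-\alpha}$ for large $n$. We prove two lemmas about $\zeta=n\kappa/s_{n-1}(x)$.

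**Lemma C.1.** *There is $K_1$ such that, for every $R\ge1$ and $d\ge d_0(R)$, we have $\limsup_n\mathbb P(\zeta>K_1)\le4e^{-Rd}$.*

**Lemma C.2.** *There is $K_2\ge1$ such that $\limsup_n\mathbb E\zeta^4\le e^{K_2d}$ for $d\ge18$.*

Taking $R=K_2$, Cauchy–Schwarz gives $\limsup_n\mathbb E\zeta^2\le K_1^2+2$. Proposition A.1 with $p=2$, together with Eq. (19), then proves Theorem 2.

**Proof of Lemma C.1.** Let $\ell$ be the smallest degree of the dominant parity with $D:=D_\ell\ge64n$. For large $n$, we have $D\le128n$ and $\mu_\ell\ge D^{-\alpha}/2$. Let $E$ be the $D$-dimensional space of harmonics of this parity and of degree at most $\ell$. Let $s_m^\circ$ be the predictive variance for the projection kernel of $E$.

Eqs. (1) and (2) give $s_{n-1}\ge\mu_\ell s_n^\circ$, so $\zeta\le K_1$ whenever $s_n^\circ(x)\ge D/2$. We therefore bound $\pi:=\mathbb P(s_n^\circ(x)<D/2)$.

The updates $g_1,\dots,g_n$ of the projection kernel come from Gram–Schmidt orthogonalization and are unit vectors in $E$. With $a_j=g_j(x)^2/D$, we have $s_n^\circ(x)=D(1-\sum_ja_j)$. Call $j$ *good* if $s_{j-1}^\circ(x_j)\ge D/2$, and *bad* otherwise. Fix $\theta>0$. If $\sum_ja_j>1/2$, one of three events occurs.

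1. *Some $a_j$ exceeds $\theta$.* By Eq. (18) and Markov's inequality, this has probability at most $\theta^{-q/2}\gamma_\ell(q)^{q/2}D^{1-q/2}$.

2. *The bad indices contribute more than $1/4$.* Each index is bad with probability at most $\pi$, and $a_j$ has mean $1/D$ given the training sample. This event has probability at most $4n\pi/D\le\pi/16$.

3. *The sum of $\min(a_j,\theta)$ over good indices exceeds $1/4$.* The posterior covariance is a projection within $E$, so its squared kernel at $(x,x_j)$ has mean at most $D$ over $x_j$. Given $x,x_1,\dots,x_{j-1}$, the variable $a_j\mathbf 1\{j\text{ good}\}$ therefore has mean at most $2/D$. Since $e^t\le1+2t$ on $[0,1]$, the exponential Markov inequality bounds the probability by $\exp\{(4n/D-1/4)/\theta\}\le e^{-1/(8\theta)}$.

Absorbing the second term, we get

$$\pi\le2\theta^{-q/2}\gamma_\ell(q)^{q/2}D^{1-q/2}+2e^{-1/(8\theta)} .$$

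As $n\to\infty$,

$$\gamma_\ell(q)^{q/2}D^{1-q/2}\to\Big(\frac{\Gamma(d/q)}{\Gamma(d-d/q)}\Big)^{q/2}(d!)^{q/2-1}.$$

For fixed $q$ and $d\to\infty$, Stirling's formula shows that this limit equals

$$\Big[\frac1q\Big(\frac q{q-1}\Big)^{q-1}\Big]^{d/2}e^{o(d)}\le(e/q)^{d/2}e^{o(d)}.$$

Take $q=e^{4R+1}$ and $\theta=1/(8Rd)$. Then $\theta^{-q/2}$ is polynomial in $d$, and the lemma follows. ∎

**Proof of Lemma C.2.** If $f(x)=1$ and $f$ vanishes on the sample, then $1/s_{n-1}(x)\le\|f\|_{\mathcal H}^2$. We construct such a function.

Let $t_1<t_2<\cdots$ be the ordered values of $1-|x\cdot x_i|$. Put $m=\lceil4\alpha_0\rceil$, $\delta=t_{m+1}$, $\rho_i=t_i/\delta$, and $J=\lceil\alpha d/4\rceil$. Define

$$U(\rho)=(1-\rho)^{2J+1}\prod_{i=1}^m(1-\rho/\rho_i).$$

Let $f_0(y)=U((1-x\cdot y)/\delta)$ when $1-x\cdot y\le\delta$, and $f_0(y)=0$ otherwise. Let $f(y)=f_0(y)\pm f_0(-y)$, with the sign of the dominant parity. Then $f$ is $2J$ times continuously differentiable, equals one at $x$, and vanishes on the sample. It is supported on a set of measure $\Phi(\delta)$, where $\Phi$ is the distribution function of $1-|x\cdot y|$.

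The density of $\Phi$ is proportional to $(t(2-t))^{d/2-1}$ on $[0,1]$, so

$$2^{-d/2}t^{d/2}\le\Phi(t)\le2^{d/2}t^{d/2}. \tag{20}$$

In the variable $\rho=(1-x\cdot y)/\delta$, the spherical Laplacian satisfies

$$\delta\Delta=\rho(2-\delta\rho)\partial_\rho^2+d(1-\delta\rho)\partial_\rho .$$

This operator does not raise the degree of a polynomial. On polynomials of degree at most $2J+1+m\le Kd$, it multiplies the sum of the absolute coefficients by at most $Kd^2$. For $U$, that sum is at most $2^{2J+1+m}\prod_i\rho_i^{-1}$. Therefore

$$\|f\|_2^2+\|(\delta\Delta/d^2)^Jf\|_2^2\le e^{Kd}\,\Phi(\delta)\prod_i\rho_i^{-2}. \tag{21}$$

Let $\Lambda_\ell=\ell(\ell+d-1)$ be the eigenvalues of $-\Delta$. Since $d!\ge(d/e)^d$, there is a kernel-dependent constant $K_*$ such that, along the dominant parity,

$$\frac1{\mu_\ell}\le K_*+\Big(\frac{9\Lambda_\ell}{d^2}\Big)^{\alpha d/2}\le K_*+3^{\alpha d}\delta^{-\alpha d/2}\Big[1+\Big(\frac{\delta\Lambda_\ell}{d^2}\Big)^{2J}\Big].$$

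Combining this with Eqs. (20) and (21), and with $n\kappa\le7^\alpha n^{1-\alpha}$, gives

$$\zeta\le e^{Kd}\Big[K_*n^{1-\alpha}+(n\Phi(\delta))^{1-\alpha}\Big]\prod_{i=1}^m\rho_i^{-2}.$$

Given $\delta$, the unordered $\rho_i$ are independent, and $\mathbb P(\rho\le t\mid\delta)\le2^dt^{d/2}$ by Eq. (20). For $d\ge18$, this gives $\mathbb E[\prod_i\rho_i^{-8}\mid\delta]\le e^{Kd}$.

The variable $\Phi(\delta)$ is the $(m+1)$-th smallest of $n-1$ uniform variables, so $\mathbb P(n\Phi(\delta)\le t)\le t^{m+1}$. Hence $\mathbb E(n\Phi(\delta))^{4(1-\alpha)}\le K$. Finally, $K_*n^{1-\alpha}\to0$. ∎

## D Proof of Theorem 3

Constants in this appendix depend only on $h$, and $\asymp$ denotes equality up to such constants.

**Tail of the spectrum.** Put $M(\ell)=\sum_{j\ge\ell}N_j\mu_j$. We first show

$$M(\ell)\asymp(\Lambda_\ell/d)^{-\beta}\qquad(\ell\ge1). \tag{22}$$

Let $y$ be Brownian motion with generator $\Delta$, started at $x$ and observed at time $\tau/d$, where $0<\tau\le1$. Put $X=1-x\cdot y$. The harmonics of degrees one and two give

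$$\mathbb EX=1-e^{-\tau}\in[\tau/2,\tau],\qquad \mathbb EX^2=1-2e^{-\tau}+\frac{1+d\,e^{-2\tau(d+1)/d}}{d+1}\le4\tau^2 .$$

By the Jensen and Hölder inequalities, $\mathbb EX^\beta\asymp\tau^\beta$. Therefore

$$\sum_\ell N_\ell\mu_\ell\big(1-e^{-\tau\Lambda_\ell/d}\big)=\mathbb E[h(1)-h(x\cdot y)]\asymp\tau^\beta .$$

Let $H(R)$ be the sum of $N_\ell\mu_\ell$ over degrees with $\Lambda_\ell/d\ge R$. For $R\ge1$, the choice $\tau=1/R$ gives $H(R)\le KR^{-\beta}$. Using also $H\le h(1)$, we get

$$c\tau^\beta\le\tau\int_0^RH(t)\,\mathrm dt+H(R)\le K\tau R^{1-\beta}+H(R).$$

Choosing $\tau$ to be a small multiple of $1/R$ gives $H(R)\ge cR^{-\beta}$. This proves Eq. (22). Together with $M(0)=h(1)$, it implies

$$M(\ell')\le K\Big(\frac{1+\ell}{1+\ell'}\Big)^2M(\ell)\qquad(0\le\ell'\le\ell). \tag{23}$$

**The regularity condition.** With $D_{-1}=0$, every $\ell\ge0$ satisfies

$$\eta\,\mathrm{df}_1(\eta)\le2\eta D_{\ell-1}+M(\ell). \tag{24}$$

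Given $\eta$, let $\ell$ be the smallest degree from which on all eigenvalues are at most $\eta$. By Eq. (1), at least $D_{\ell-1}$ eigenvalues exceed $\eta$, so

$$\eta\,\mathrm{df}_1(\eta)\ge\tfrac12\big(\eta D_{\ell-1}+M(\ell)\big).$$

For $L\ge1$, put $\ell'=\lfloor\ell/(8L^{1/8})\rfloor$. We claim that $D_{\ell'-1}\le D_{\ell-1}/L$ when $d\ge8$. This is trivial if $\ell'=0$. Otherwise, the first eight factors of $D_{\ell-1}=\ell(\ell+1)\cdots(\ell+d-1)/d!$ bound the ratio by $(8\ell'/\ell)^8\le1/L$. Also $M(\ell')\le KL^{1/4}M(\ell)$ by Eq. (23).

Applying Eq. (24) to $L\eta$ and $\ell'$ gives $L\eta\,\mathrm{df}_1(L\eta)\le KL^{1/4}\eta\,\mathrm{df}_1(\eta)$. Adding $\lambda$, we conclude that

$$\nu(L\eta)\le KL^{-3/4}\nu(\eta)\qquad\text{for all }\eta>0,\ L\ge1,\ \lambda\ge0.$$

The choices $\eta=\kappa$ and $\eta=\kappa/L$ give Eq. (4) with $a=b=3/4$. Theorem 1 now proves the first assertion.

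**The two kernels.** The Laplace kernel and the ReLU NTK are positive semidefinite on spheres of every dimension, so their Taylor coefficients are nonnegative (Schoenberg, 1942). Both have $b_1>0$, so $h(t)<h(1)$ on $[-1,1)$.

Bietti & Bach (2021, Theorem 1 and its applications) establish two further facts for these kernels. First, $h(1)-h(t)$ is asymptotic to a positive multiple of $(1-t)^{1/2}$ as $t\to1$, so the hypothesis of Theorem 3 holds with $\beta=1/2$. Second, on $S^d$ the sequence $\ell^{d+1}\mu_\ell$ converges along each parity, to limits that are not both zero. The spectrum is thus a power law with $\alpha=1+1/d$, and Theorem 2 with $\alpha_0=2$ gives Eq. (7). ∎
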